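# Computational Limits of Asymptotically Optimal Data-Driven Decisions for Finite-State Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Salač, Kupper and Sutter characterized the data-driven decision with the smallest regret certificate under an exponential risk constraint with rate $r$ and penalty function $\ell$. We determine how closely an efficient algorithm can approach this decision, for finite-state i.i.d. data with an unrestricted law and convex losses. For every penalty with convex inverse, the best possible approximation factor is exactly $1+1/(1-e^{-r})$. A rule that does not depend on the penalty attains it. In the worst case, any smaller factor requires a number of oracle queries exponential in the number of states. It is also impossible in polynomial time for explicit linear problems, unless NP = RP. The degenerate penalty, which gives minimax regret over a relative entropy ball, behaves differently. There we attain the factor $2.7$ at every radius, up to an arbitrary additive tolerance, and show that $2.684$ requires exponentially many queries at all sufficiently small radii.

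## 1 Introduction

Consider the problem $\min_{x\in\mathcal X}c(x,\theta)$, where $c(x,\theta)=\sum_{i=1}^d\theta_ih(x,i)$ is an expected loss. The law $\theta$ is known only through the empirical measure $Z_n$ of $n$ independent samples. Salač, Kupper and Sutter (2025), henceforth SKS, seek a continuous decision function $X$ and the smallest continuous certificate $u$ such that

$$\limsup_{n\to\infty}\frac1n\log\mathbb E_\theta\exp\Big(n\,\ell\big(\mathsf{Regret}(X(Z_n),\theta)-u(Z_n)\big)\Big)\le-r\quad\text{for all }\theta.\tag{1.1}$$

Their argument shows that (1.1) holds if and only if $u(z)\ge G(X(z),z)$ for all $z$, where

$$G(x,z)=\sup_{\theta}\big\{\mathsf{Regret}(x,\theta)-\ell^{-1}(\mathcal I_\theta(z)-r)\big\}\tag{1.2}$$

and $\mathcal I$ is the relative entropy. The optimal decision $X^\star(z)$ therefore minimizes $G(\cdot,z)$, and the optimal certificate is $u^\star(z)=\min_xG(x,z)$.

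This settles the statistical problem. However, as SKS note, regret is typically not concave in $\theta$, so (1.2) does not provide an algorithm. We ask for the smallest $\alpha$ such that a decision with $G(x,z)\le\alpha u^\star(z)$ can always be found efficiently. When $\theta$ ranges over the whole simplex and $\ell^{-1}$ is convex, the answer is

$$\alpha_r=1+\frac1{1-e^{-r}}.$$

This covers all the explicit admissible penalties in SKS. For $r=0.01$, one of the rates in their experiments, $\alpha_r\approx101.5$.

**Related work.** Criterion (1.1) builds on Van Parys, Mohajerin Esfahani and Kuhn (2021) and Sutter, Van Parys and Kuhn (2024). They certify cost instead of regret, which in our setting leads to a convex–concave problem.

For minimax regret over a centrally symmetric set, optimizing at the center gives a 2-approximation (Kasperski and Zieliński 2006; Conde 2012). Exact minimax regret is NP-hard for interval linear programs (Averbakh and Lebedev 2005) and for combinatorial problems with ellipsoidal uncertainty (Chassein and Goerigk 2017). A recent preprint (arXiv:2612.24935) excludes factors below about $1.028$ for interval linear programs under the Unique Games Conjecture. Fiechtner and Blanchet (2025) prove that Wasserstein worst-case regret is NP-hard to evaluate, and give a relaxation with an additive guarantee. We know of no earlier multiplicative upper or lower bound for (1.2), or for regret over a relative entropy ball.

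Several of our tools are established. Solving games and robust problems by exponential weights and best responses follows Freund and Schapire (1999) and Ben-Tal et al. (2015). Hiding a random subset from an oracle follows Feige, Mirrokni and Vondrák (2011). Pruning a short list of prefixes is familiar from work on membership comparable sets (Ogihara 1995).

**Contribution.** For the finite-state model of Section 2 we prove the following.

1. One convex program, independent of $\ell$, attains the factor $\alpha_r$ for all penalties simultaneously.
2. If $\ell^{-1}$ is convex, every smaller factor needs exponentially many queries in the worst case. It is also unattainable in polynomial time for explicit linear problems, unless NP = RP.
3. For the degenerate penalty, a self-play algorithm attains the factor $2.7$ for all $r$, up to an additive tolerance. For sufficiently small $r$, the factor $2.684$ needs exponentially many queries.

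Thus softening the relative entropy ball changes the best efficient factor from a constant to order $1/r$. The ball itself is strictly harder to handle than any centrally symmetric set.

**Structure.** Section 2 treats admissible penalties and Section 3 the degenerate one. Section 4 contains the proofs. The Appendix states the cited tools and proves one elementary inequality.

**Notation.** We write $\Delta_d$ for the probability simplex, $e_i$ for its vertices and $\mathbf 1$ for the all-ones vector. Put

$$\tau=1-e^{-r},\qquad\psi=\ell^{-1},\qquad\varphi(w)=w-1-\log w.$$

The relative entropy is $\mathcal I_\theta(z)=\sum_iz_i\log(z_i/\theta_i)$, and $\mathrm{kl}(\varepsilon,s)$ is its value for $z=(\varepsilon,1-\varepsilon)$ and $\theta=(s,1-s)$. For $f\ge0$ let $\mathrm{GM}(f)=\prod_{z_i>0}f_i^{z_i}$. Jensen's inequality gives

$$\langle\theta,f\rangle\ge e^{-\mathcal I_\theta(z)}\,\mathrm{GM}(f).\tag{1.3}$$

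In particular, $\theta$ puts mass at most $1-e^{-\mathcal I_\theta(z)}$ outside the support of $z$.

## 2 Problem Statement and Main Results

### 2.1 Problem statement

Throughout, $r>0$ and $\theta$ ranges over $\Theta=\Delta_d$. An *instance* consists of a point $z\in\Delta_d$, a compact convex subset $\mathcal X$ of a Euclidean space, and finite convex losses $h(\cdot,i)$, $i\le d$, on that space. Write $h(x)\in\mathbb R^d$ for the loss vector, and

$$m(\theta)=\min_{x\in\mathcal X}c(x,\theta),\qquad\mathsf{Regret}(x,\theta)=c(x,\theta)-m(\theta).$$

As in SKS, a *penalty function* is an increasing continuous bijection $\ell:\mathbb R\to\mathbb R$ with $\ell(0)=0$, and $\psi(\infty)=\infty$.

We use two models of computation. In the *oracle model*, the algorithm knows $z$, $\mathcal X$, $\ell$, $r$ and a bound $B$ for $|h|$ on $\mathcal X$. It has unlimited computing time and may ask two kinds of queries.

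- A *plug-in query* at $\theta\in\Delta_d$ returns a minimizer of $c(\cdot,\theta)$ over $\mathcal X$ and its loss vector.
- An *evaluation query* at $x\in\mathcal X$ returns $h(x)$ and a subgradient of each loss.

The algorithm must work for every valid choice of answers. In the *explicit model*, $\mathcal X$ is a polytope given by rational inequalities, $z$ is rational, and the losses are rational linear functions.

**Definition 2.1.** A randomized algorithm *attains the factor $\alpha$ with tolerance $\eta$* on an instance if, with probability at least $2/3$, it returns $x\in\mathcal X$ with

$$G(x,z)\le\alpha\,u^\star(z)+\eta.$$

The algorithm only has to produce the decision. It need not evaluate $G(x,z)$ or $u^\star(z)$, and our algorithms do not.

**Example 2.2 (The plug-in decision attains no finite factor).** Let $z=e_1\in\Delta_2$, $\mathcal X=[0,1]$, $h(x,1)=x^2$ and $h(x,2)=x^2+L(1-x)$ with $L>0$. The decision $x=1$ has regret at most one under every $\theta$, so $u^\star(z)\le1-\psi(-r)$. The plug-in decision is $x=0$. Taking $\theta=(1-\tau,\tau)$ gives $G(0,z)\ge\tau L-1$, which is unbounded in $L$.

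### 2.2 Best efficient decision

Contaminate the empirical measure at one state at a time by setting $\theta^i=(1-\tau)z+\tau e_i$. Define

$$X^{\mathsf c}(z)\in\operatorname*{Arg\,min}_{x\in\mathcal X}\ \max_{i\le d}\big\{\tau h(x,i)-m(\theta^i)\big\}.\tag{2.1}$$

For strictly convex losses, $X^{\mathsf c}$ is a continuous decision function by Berge's maximum theorem.

**Theorem 2.3 (Upper bound).** *For every instance and every penalty function,*

$$G(X^{\mathsf c}(z),z)\le\alpha_r\,u^\star(z).$$

*In the explicit model, (2.1) amounts to $d+1$ linear programs. In the oracle model, $d+O\big(1+B^2\log d/(\tau\eta)^2\big)$ plug-in queries suffice to attain the factor $\alpha_r$ with tolerance $\eta>0$.*

This factor cannot be lowered in either model.

**Theorem 2.4 (Query lower bound).** *Let $\ell$ be a penalty function with convex inverse, and let $1\le\alpha<\alpha_r$. There are $B,\eta,\kappa>0$, depending only on $\ell,r,\alpha$, such that the following holds for infinitely many $d$. No algorithm with at most $e^{\kappa d}$ queries attains the factor $\alpha$ with tolerance $\eta$ on all instances in which $z$ is uniform, $\mathcal X$ is a cube in $\mathbb R^d$, and the losses are strictly convex and bounded by $B$.*

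**Theorem 2.5 (Hardness of explicit problems).** *Fix $\ell,r,\alpha$ as in Theorem 2.4. There are $B,\eta>0$ such that, unless NP = RP, no randomized polynomial-time algorithm attains the factor $\alpha$ with tolerance $\eta$ on all explicit instances with losses bounded by $B$. The same holds if the losses are made strictly convex by adding a small multiple of $\|x\|_2^2$.*

**Remark 2.6 (Interpretation).** Suppose a method produces pairs $(X,u)$ satisfying (1.1), and $X(z)$ is computed with subexponentially many queries. By Theorem 2.4, on some problem it has $u(z)>\alpha u^\star(z)$ at the uniform law $z$. If the true law is uniform, then $Z_n\to z$, so more data do not remove this loss. These are worst-case statements. The bound $B$ is independent of $d$ but may be very large.

## 3 Degenerate Penalty Function

SKS use the penalties with $\psi(y)=(e^{by}-1)/b+ay$, where $a,b>0$. As $a\to0$ and $b\to\infty$, these inverses converge pointwise to the function equal to $0$ on $(-\infty,0]$ and to $+\infty$ on $(0,\infty)$. We call this limit the *degenerate penalty*. It gives

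$$G(x,z)=\max\{\mathsf{Regret}(x,\theta):\mathcal I_\theta(z)\le r\}.$$

The best efficient factor equals $\alpha_r$ along the entire approximating family. For small $r$ it is far smaller at the limit.

**Theorem 3.1 (Upper bound).** *For the degenerate penalty, every $r,\eta>0$ and every instance with losses bounded by $B$, a deterministic algorithm attains the factor $2.7$ with tolerance $\eta$ using $O\big(d(1+B^2\log d/\eta^2)\big)$ plug-in queries.*

Let $w_0=0.40637\ldots$ be the solution of $\varphi(w)=\varphi(2)$ in $(0,1)$, and put

$$\alpha_*=1+\frac1{1-w_0}=2.6845\ldots$$

**Theorem 3.2 (Query lower bound).** *Let $1\le\alpha<\alpha_*$. For every sufficiently small $r>0$, the conclusion of Theorem 2.4 holds for the degenerate penalty.*

In the oracle model, the best factor valid at all radii therefore lies between $2.6845$ and $2.7$. We do not close this remaining gap.

## 4 Proofs

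### 4.1 The contamination rule

**Proof of Theorem 2.3.** Write $x^\star=X^\star(z)$ and $u^\star=u^\star(z)$, and let $F$ be the objective in (2.1). Since $\theta^i\ge e^{-r}z$, we have $\mathcal I_{\theta^i}(z)\le r$. Hence $\mathsf{Regret}(x^\star,\theta^i)\le u^\star$ for all $i$, which means

$$F(x^\star)+(1-\tau)c(x^\star,z)\le u^\star.$$

Suppose $F(x)\le\min F+\tau\eta$ with $\eta\ge0$. Using $m(\theta^i)\le c(x^\star,\theta^i)$, we obtain for every $i$

$$\tau\big(h(x,i)-h(x^\star,i)\big)\le F(x)+(1-\tau)c(x^\star,z)\le u^\star+\tau\eta.$$

So $c(x,\theta)\le c(x^\star,\theta)+u^\star/\tau+\eta$ for all $\theta$, and $G(x,z)\le\alpha_ru^\star+\eta$.

To find such an $x$ with the oracle, first query $\theta^1,\dots,\theta^d$. Then run Lemma A.1 for $T$ rounds. In round $t$, query a minimizer $y^t$ of $c(\cdot,\pi^t)$ and use the gains $\gamma^t_i=\tau h(y^t,i)-m(\theta^i)$. These satisfy $\langle\pi^t,\gamma^t\rangle\le\min F$. By convexity, the average of the $y^t$ minimizes $F$ up to $4B\sqrt{\log d/(2T)}$. ∎

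### 4.2 Query lower bounds

Both query bounds use a decision that is rewarded on a hidden set $A$ of states. Other decisions mask this reward from every query that is chosen independently of $A$.

**Lemma 4.1 (Hidden set).** *Let $\varepsilon\in(0,1)$ be rational, $s_0\in(\varepsilon,1)$, $s_1\ge\varepsilon$, $M,L>0$ and $\delta\in(0,1)$. Put*

$$\Phi(s)=Ms+L(s-s_1)_+.$$

*There are $B,\kappa>0$ such that, for all large $d$ with $\varepsilon d\in\mathbb N$, there is a family of instances as in Theorem 2.4, indexed by the sets $A\subset\{1,\dots,d\}$ of size $\varepsilon d$, with the following properties.*

*(a) Instance $A$ has a decision $x_A$ such that, whenever $\mathcal I_\theta(z)<\infty$,*

$$\mathsf{Regret}(x_A,\theta)\le\delta+\max\Big\{L(\theta(A)-s_1)_+,\ \Phi\big(\varepsilon+(1-\varepsilon)\mu\big)-M(1-\mu)\sigma\Big\}\tag{4.1}$$

*for some $\mu\in[0,1)$ and $\sigma\in(0,1)$ with*

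$$\mathrm{kl}(\varepsilon,\sigma)-\log(1-\mu)\le\mathcal I_\theta(z)+\delta.\tag{4.2}$$

*(b) Let $\theta_A$ spread mass $s_0$ uniformly over $A$ and $1-s_0$ uniformly over its complement, so that $\mathcal I_{\theta_A}(z)=\mathrm{kl}(\varepsilon,s_0)$. For every algorithm with at most $e^{\kappa d}$ queries there is an $A$ on which, with probability at least $1/2$, its output $\hat x$ satisfies*

$$\mathsf{Regret}(\hat x,\theta_A)\ge\Phi(s_0)-M\varepsilon-\delta.$$

*Proof.* Put $\delta'=\delta/(M+L+2)$. For $\theta\in\Delta_d$ define

$$\theta^\flat_i=\min\{\theta_i,1/(\delta d)\},\qquad\mu(\theta)=1-\sum_i\theta_i^\flat,\qquad b(\theta)=\varepsilon+(1-\varepsilon)\mu(\theta)+\delta',$$

$$m_0(\theta)=-\Phi(b(\theta)),\qquad m_A(\theta)=-\Phi\big(\max\{b(\theta),\theta(A)\}\big).$$

We have $\mu(\theta)=\max_{|H|\le\delta d}\{\theta(H)-|H|/(\delta d)\}$, and $\Phi$ is a maximum of two increasing affine functions. Hence $m_0$ and each $m_A$ are minima of finitely many linear forms $\langle\theta,v\rangle$ on $\Delta_d$. These satisfy $\|v\|_\infty\le R$ for some $R\ge M$ independent of $d$.

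Take $\mathcal X=[-R,R]^d$ and

$$\omega_A(x)=\max_{\theta\in\Delta_d}\{m_A(\theta)-\langle\theta,x\rangle\},\qquad h_A(x,i)=x_i+\omega_A(x)+\frac{\delta'\|x\|_2^2}{dR^2}.$$

Define $\omega_0$ and $h_0$ in the same way from $m_0$. All losses are strictly convex and bounded on $\mathcal X$ by $B=3R+1$.

By construction, $c_A(x,\theta)\ge m_A(\theta)$. Moreover, $\omega_A(v)\le0$ whenever $\langle\cdot,v\rangle\ge m_A$ on $\Delta_d$. Choosing for $v$ a form that is active at $\theta$ gives

$$m_A(\theta)\le\min_xc_A(x,\theta)\le m_A(\theta)+\delta'.\tag{4.3}$$

(a) Let $x_A=-M\mathbf 1_A$. Then $\langle\cdot,x_A\rangle\ge m_A$, so

$$\mathsf{Regret}(x_A,\theta)\le\delta'+\Phi\big(\max\{b(\theta),\theta(A)\}\big)-M\theta(A).$$

Set $\mu=\mu(\theta)$ and $\sigma=\theta^\flat(A)/(1-\mu)$. Since $\theta(A)\ge(1-\mu)\sigma$ and $\Phi$ is $(M+L)$-Lipschitz, (4.1) follows. Next, $\log(\theta_i/\theta_i^\flat)\le\delta d(\theta_i-\theta_i^\flat)$, so

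$$\mathcal I_\theta(z)\ge\sum_iz_i\log(z_i/\theta_i^\flat)-\delta.$$

The log-sum inequality on $A$ and on its complement gives (4.2).

(b) Draw $A$ uniformly. For a fixed $\theta$ we have $\theta(A)\le\theta^\flat(A)+\mu(\theta)$, and $\theta^\flat(A)$ has mean $\varepsilon(1-\mu(\theta))$. Hoeffding's (1963) inequality for sampling without replacement gives

$$\mathbb P[m_A(\theta)\ne m_0(\theta)]\le\mathbb P[\theta(A)>b(\theta)]\le e^{-2(\delta\delta')^2d}.\tag{4.4}$$

Fix the random bits of the algorithm and run it against a fixed oracle for $h_0$. Count its output $\hat x$ as one more evaluation query.

Since $m_0$ is concave, the subgradients of $\omega_0$ at $x$ are exactly the vectors $-\tilde\theta$ with $\tilde\theta$ a maximizer in the definition of $\omega_0(x)$. Each answer is therefore witnessed by one pair $(x,\tilde\theta)$. For an evaluation query, we let the oracle use the same $\tilde\theta$ for all losses. For a plug-in query, $-\tilde\theta$ is the subgradient in the optimality condition at the returned point $x$.

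Suppose $m_A(\tilde\theta)=m_0(\tilde\theta)$. Then $\omega_A$ lies between $\omega_0$ and its affine minorant $m_0(\tilde\theta)-\langle\tilde\theta,\cdot\rangle$, and these two agree at $x$. Thus $\omega_A(x)=\omega_0(x)$ and $-\tilde\theta\in\partial\omega_A(x)$, so the answer is also valid for $h_A$. Let the oracle for $h_A$ copy the oracle for $h_0$ whenever this is valid.

By (4.4) and a union bound, the two runs coincide and $h_A(\hat x)=h_0(\hat x)$, except with probability $(e^{\kappa d}+1)e^{-2(\delta\delta')^2d}$. Take $\kappa=(\delta\delta')^2$.

Since $\mathbb E\theta_A=z$ and $|h_0|\le B$, Hoeffding's inequality also gives, with probability tending to one uniformly in $\hat x$,

$$\langle\theta_A,h_0(\hat x)\rangle\ge\langle z,h_0(\hat x)\rangle-\delta'\ge m_0(z)-\delta'=-\Phi(\varepsilon+\delta')-\delta'.$$

By (4.3), $\min_xc_A(x,\theta_A)\le-\Phi(s_0)+\delta'$. Subtracting gives the stated regret bound. Finally, average over the random bits and fix a suitable $A$. ∎

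For Theorems 2.4 and 2.5, let $\psi$ be convex and put

$$M=e^r\psi'(0+)>0,\qquad u=\tau M,\qquad\eta=\frac{u+M-\alpha u}{2\alpha+5}.$$

Then $u+M=\alpha_ru$, so $\eta>0$. The tangent at $D=r$ to the concave function $M(1-e^{-D})$ is $u+\psi'(0+)(D-r)$. Therefore

$$0\le M(1-e^{-D})\le u+\psi(D-r)\quad\text{for all }D\ge0.\tag{4.5}$$

Define

$$V(y)=\min_{D\ge0}\{ye^{-D}+\psi(D-r)\}.$$

As $\psi$ is finite, $V(y)=o(y)$ for $y\to\infty$. Hence the minimizers tend to infinity. We will also use that $\psi$ has slope at least $e^{-r}M$ on $[0,\infty)$.

**Proof of Theorem 2.4.** Choose a rational $\varepsilon\in(0,1)$ with $M\varepsilon\le\eta$, and put $p=1-\varepsilon$. Let $s_0$ attain

$$V_\varepsilon(L)=\min_{\varepsilon\le s<1}\big\{L(1-s)+\psi(\mathrm{kl}(\varepsilon,s)-r)\big\}.$$

Set $K=u+V_\varepsilon(L)$ and $s_1=1-K/L$, so that $L(s-s_1)=K-L(1-s)$. Since $V_\varepsilon(L)=o(L)$, both $s_0$ and $s_1$ tend to one as $L\to\infty$.

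Let $D'$ attain $V(pL)$. The point $s=1-pe^{-D'}$ satisfies $\mathrm{kl}(\varepsilon,s)=pD'+\varepsilon\log(\varepsilon/s)\le pD'$. Once $pD'\ge r$, it follows that

$$V_\varepsilon(L)\le pLe^{-D'}+\psi(pD'-r)\le V(pL)-e^{-r}M\varepsilon D'.$$

Since $D'\to\infty$, we can fix $L>\eta$ such that

$$s_0,s_1>\varepsilon,\qquad M(1-s_0)\le\eta,\qquad M+K\le u+V(pL).\tag{4.6}$$

Apply Lemma 4.1 with $\delta=\eta/(M+L+1)$.

Let $D=\mathcal I_\theta(z)<\infty$. The first term of the maximum in (4.1) is at most $u+\psi(D-r)$. If the term vanishes, this is (4.5). Otherwise it follows from the definition of $K$ and $\mathrm{kl}(\varepsilon,\theta(A))\le D$.

By (4.2), $\mu\le1-e^{-D}+\delta$. So the second term is at most

$$(M+L)\delta+M(1-pe^{-D})+(K-pLe^{-D})_+\le(M+L)\delta+M\varepsilon+u+\psi(D-r).$$

Here we used (4.5) when the positive part vanishes, and (4.6) otherwise. Altogether,

$$u^\star(z)\le G(x_A,z)\le u+2\eta.$$

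On the event in Lemma 4.1(b),

$$G(\hat x,z)\ge\Phi(s_0)-M\varepsilon-\delta-\psi(\mathrm{kl}(\varepsilon,s_0)-r)\ge u+M(s_0-\varepsilon)-\delta\ge u+M-3\eta.$$

By the choice of $\eta$, this exceeds $\alpha(u+2\eta)+\eta$. ∎

**Proof of Theorem 3.2.** Choose rational numbers $\varepsilon=\varepsilon(r)$ with $r/\varepsilon\to\varphi(1/w_0)$ as $r\to0$. Let $s_0>\varepsilon$ solve $\mathrm{kl}(\varepsilon,s_0)=r$. In this proof only, put $M=1$ and $u=r+\varepsilon\varphi(2)$.

For fixed $w>1$ we have $\mathrm{kl}(\varepsilon,\varepsilon w)/\varepsilon\to\varphi(w)$. By monotonicity in $w$, $s_0/\varepsilon\to1/w_0$. Also

$$u/\varepsilon\to\varphi(1/w_0)+\varphi(w_0)=(1-w_0)^2/w_0.$$

Hence $(s_0-\varepsilon)/u\to1/(1-w_0)$. For all small $r$, this ratio exceeds both $1$ and $\alpha-1$. Fix such an $r$, and apply Lemma 4.1 with

$$s_1=\varepsilon+u,\qquad L=\frac u{s_0-s_1},\qquad\delta\le\varepsilon\varphi(2).$$

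Let $\mathcal I_\theta(z)\le r$. Then $\theta(A)\le s_0$, so the first term of the maximum in (4.1) is at most $u$. By (4.2),

$$\mu+\mathrm{kl}(\varepsilon,\sigma)\le r+\delta\le u.$$

So $\varepsilon+(1-\varepsilon)\mu\le s_1$, and the second term equals $\mu+(1-\mu)(\varepsilon-\sigma)$.

The inequality $\varphi(2w)\ge0$ reads $1-w\le\varphi(w)+\varphi(2)$. With $w=\sigma/\varepsilon$ and $\varepsilon\varphi(\sigma/\varepsilon)\le\mathrm{kl}(\varepsilon,\sigma)$, it gives

$$(\varepsilon-\sigma)_+\le\mathrm{kl}(\varepsilon,\sigma)+\varepsilon\varphi(2).$$

The second term is therefore at most $u+\delta$, and $u^\star(z)\le u+2\delta$.

On the event in Lemma 4.1(b), $G(\hat x,z)\ge s_0-\varepsilon+u-\delta$. Since $s_0-\varepsilon+u>\alpha u$, it remains to choose $\delta$ and the tolerance small enough. ∎

### 4.3 Explicit problems

**Proof of Theorem 2.5.** We use $M,u,\eta,V$ as defined before the proof of Theorem 2.4. Let $k=\lceil4M/\eta\rceil$. Given $k$ formulas of which exactly one, numbered $i_*$, is satisfiable, we build an instance whose good decisions point to $i_*$.

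*The instance.* Apply Lemma A.3(a) to each formula. By taking disjoint copies, arrange that all resulting formulas have the same number $n$ of variables. This is polynomial because $k$ is constant.

The states are $k$ *candidates* $1,\dots,k$ and the $2n$ literals. Let $z$ be uniform on the literals. Let $Q_i$ be the polytope of vectors $q\ge0$ supported on the literals such that:

- the weights of each pair of opposite literals sum to one;
- the weights in each clause of formula $i$ sum to at least one.

It contains the vector with all literal weights equal to $1/2$. For a constant $N\ge1$, put

$$a(i,q)=\mathbf 1-e_i+Nq,\qquad\Gamma=\sqrt{1+N}.$$

A pair of opposite literals with weights $w$ and $1-w$ contributes the factor $1+N+N^2w(1-w)$ to $\mathrm{GM}(a(i,q))^{2n}$. Hence $\mathrm{GM}(a(i,q))\ge\Gamma$, with equality for Boolean $q$.

Let $i\ne i_*$ and round $q\in Q_i$ to a nearest assignment. Every violated clause contains a literal with weight in $[1/3,1/2]$. There are at least $5\sigma_0n/3$ violated clauses, so at least $\sigma_0n/3$ variables have $w\in[1/3,2/3]$. Each of them contributes at least $(1+N)(1+N/9)$. We can thus fix $N$ such that

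$$\mathrm{GM}(a(i,q))\ge e^S\Gamma\quad\text{for }i\ne i_*,\ q\in Q_i,\qquad\text{where }S=e^r.$$

Let $D_0$ attain $V(L\Gamma)$, and put $K=u+V(L\Gamma)$. By (4.5), $K\ge0$. Fix $L$ so large that $L>K$, $\Gamma e^{-D_0}\le1$ and

$$V(e^SL\Gamma)\ge V(L\Gamma)+M,\qquad2M\Gamma e^{-D_0}+\frac{K(u+M)}{L-K}\le\eta.\tag{4.7}$$

The first inequality follows by subtracting $S$ from a minimizer for $V(e^SL\Gamma)$, once that minimizer exceeds $S+r$.

A decision $y$ consists of a distribution $x$ on the candidates, numbers $t_i\ge0$ with $t=\sum_it_i\le1$, and vectors $q^i\in t_iQ_i$. These conditions define an explicit polytope. The loss vector is the linear function

$$h(y)=-Mx-Kt\mathbf 1+(L+M)\sum_{i\le k}\big(t_i(\mathbf 1-e_i)+Nq^i\big),$$

which is bounded independently of $n$. The optimal value satisfies

$$-m(\theta)=M\max_{j\le k}\theta_j+\max_{i\le k,\ q\in Q_i}\big(K-(L+M)\langle\theta,a(i,q)\rangle\big)_+.\tag{4.8}$$

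*The optimal certificate is at most $u$.* Consider the decision with $x=e_{i_*}$ and $t=0$, whose cost is $-M\theta_{i_*}$. Let $D=\mathcal I_\theta(z)<\infty$. We bound its regret in three cases, each time using (1.3).

- If the positive part in (4.8) vanishes, the regret is at most $M(1-e^{-D})$, because the candidates lie outside the support of $z$.
- If it is positive and attained at $i\ne i_*$, the regret is at most $M+K-e^SL\Gamma e^{-D}$.
- If it is positive and attained at $i_*$, the regret is at most $K-L\Gamma e^{-D}$, because $\max_j\theta_j-\theta_{i_*}\le1-\theta_{i_*}\le\langle\theta,a(i_*,q)\rangle$.

By (4.5), (4.7) and the definition of $K$, respectively, each bound is at most $u+\psi(D-r)$. So $u^\star(z)\le u$.

*Good decisions put weight on $i_*$.* Let $q\in Q_{i_*}$ be a satisfying assignment and $a=a(i_*,q)$. Let $\theta$ give mass $\Gamma e^{-D_0}z_j/a_j$ to each literal $j$, and the remaining mass to $i_*$. Then

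$$\mathcal I_\theta(z)=D_0,\qquad\langle\theta,a\rangle=\Gamma e^{-D_0},\qquad\theta_{i_*}\ge1-\Gamma e^{-D_0}.$$

Every decision has $c(y,\theta)\ge-Mx_{i_*}-Kt$. With (4.8), this gives

$$G(y,z)\ge u+M-Mx_{i_*}-2M\Gamma e^{-D_0}-Kt.$$

Testing (1.2) with the law $z$ itself gives $G(y,z)\ge(L-K)t$.

Now suppose $G(y,z)\le\alpha u+(\alpha+2)\eta$. This is at most $u+M$, so $t\le(u+M)/(L-K)$. By (4.7),

$$Mx_{i_*}\ge u+M-\alpha u-(\alpha+3)\eta\ge\eta.$$

Round the constants to rationals and, if desired, add a quadratic term, so that the losses change by at most $\eta/2$. Then $G$ and $u^\star$ change by at most $\eta$. Any decision attaining the factor $\alpha$ with tolerance $\eta$ on the modified instance therefore has $x_{i_*}\ge\eta/M$.

*Solving satisfiability.* Suppose such an algorithm exists, and take a formula with exactly one satisfying assignment. Maintain a list of at most $2M/\eta$ distinct prefixes of equal length, starting with the empty prefix. In each step:

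1. Extend every prefix by both values of the next variable.
2. Form the restricted formulas, and pad with unsatisfiable ones to obtain $k$ formulas.
3. Run the algorithm repeatedly on the resulting instance and average the vectors $x$, replacing invalid outputs by a fixed decision.
4. Keep the prefixes with average weight at least $\eta/(2M)$.

At most $2M/\eta$ prefixes are kept. If the list contained the correct prefix, exactly one of the $k$ formulas is satisfiable, and its prefix is kept whenever at least half of the runs succeed. With logarithmically many runs per step, we find the assignment with probability at least $2/3$. Lemma A.3(b) gives NP = RP. ∎

### 4.4 The self-play rule

The factor 2 for symmetric sets comes from reflecting $\theta$ through the center. For a relative entropy ball we use the following substitute. In this subsection, put

$$\beta=1.7,\qquad\nu=(1-\beta^{-2})\tau,\qquad C=1+\beta-2\beta\nu,\qquad r'=r+\log(1-\nu).$$

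Then $r'>0$, $\beta\nu\ge\tau$ and $C\ge(1+\beta)(1-\tau)>0$.

**Lemma 4.2 (Reflection).** *For every $g\in\mathbb R^d$ there is a $\theta'$ with $\mathcal I_{\theta'}(z)\le r'$ such that all $\theta$ with $\mathcal I_\theta(z)\le r$ satisfy*

$$\langle\theta,g\rangle+\beta(1-\nu)\langle\theta',g\rangle\le\beta\nu\max_ig_i+C\langle z,g\rangle.\tag{4.9}$$

*Proof.* Adding a constant to $g$ changes both sides equally. Let $\theta'$ minimize $\langle\cdot,g\rangle$ over the ball of radius $r'$. By Lemma A.2 there is a $\lambda'\ge-\min_ig_i$ with

$$\langle\theta',g\rangle=e^{-r'}v-\lambda',\qquad v=\mathrm{GM}(\lambda'+g).$$

If $v=0$, then $\langle\theta',g\rangle=\min_ig_i$, which we shift to zero. Since $\theta'$ charges the whole support of $z$, the vector $g$ vanishes there. Hence $\langle\theta,g\rangle\le\tau\max_ig_i$, and (4.9) follows.

If $v>0$, shift $g$ so that $\lambda'=v$. Then $\sum_{z_i>0}z_i\log(1+g_i/v)=0$, and so

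$$\langle z,g\rangle=\sum_{z_i>0}z_i\,v\varphi(1+g_i/v)\ge0,\qquad\beta(1-\nu)\langle\theta',g\rangle=-\frac{\tau v}\beta.\tag{4.10}$$

Let $\bar g=\max_ig_i\ge0$ and $\lambda=(v+(\beta^2-1)\bar g)/\beta>\bar g$. For $-v<y\le\bar g$,

$$\lambda\varphi(1-y/\lambda)=y^2\int_0^1\frac{t\,dt}{\lambda-ty}\le\beta y^2\int_0^1\frac{t\,dt}{v+ty}=\beta v\varphi(1+y/v).\tag{4.11}$$

Indeed, the first integral increases in $y$ and the second decreases, so it suffices to compare them at $y=\bar g$. For $\bar g=0$ this is immediate. For $\bar g>0$ it is Lemma A.4 with $s=v/\bar g$.

By (1.3) and $e^w\ge1+w$, followed by (4.10) and (4.11),

$$\begin{aligned}\langle\theta,g\rangle&\le\lambda-e^{-r}\mathrm{GM}(\lambda-g)\\&\le\tau\lambda+(1-\tau)\Big(\langle z,g\rangle+\sum_{z_i>0}z_i\,\lambda\varphi(1-g_i/\lambda)\Big)\\&\le\tau\lambda+(1-\tau)(1+\beta)\langle z,g\rangle.\end{aligned}$$

Since $\tau\lambda=\tau v/\beta+\beta\nu\bar g$, the claim follows from (4.10). ∎

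**Proof of Theorem 3.1.** For $\pi,\pi'\in\Delta_d$ define

$$\vartheta(\pi,\pi')=\frac{Cz+\beta\nu\pi+\beta\nu\pi'}{1+\beta}\in\Delta_d.$$

Run Lemma A.1 for $T$ rounds. In round $t$, query a minimizer $y_i^t$ of $c(\cdot,\vartheta(e_i,\pi^t))$ for every state $i$, and use the gains

$$\gamma_i^t=\sum_j\pi_j^t\big\langle\vartheta(e_i,e_j),\,h(y_j^t)-h(y_i^t)\big\rangle.$$

Let $(J,Y)$ be the random pair equal to $(j,y_j^t)$ with probability $\pi_j^t/T$. The algorithm returns $\hat x=\mathbb EY$, after $dT$ queries.

The inner product in $\gamma_i^t$ is antisymmetric in $(i,j)$, so $\langle\pi^t,\gamma^t\rangle=0$. Moreover, $\sum_j\pi_j^t\vartheta(e_i,e_j)=\vartheta(e_i,\pi^t)$. Hence replacing the subtracted vector $h(y_i^t)$ by $h(x^\star)$, where $x^\star=X^\star(z)$, cannot increase $\gamma_i^t$. For $T=O(1+B^2\log d/\eta^2)$, Lemma A.1 therefore gives

$$\mathbb E\big\langle\vartheta(e_i,e_J),\,h(Y)-h(x^\star)\big\rangle\le\frac\eta{1+\beta}\quad\text{for every }i.$$

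With $g=\mathbb Eh(Y)-h(x^\star)$, this reads

$$C\langle z,g\rangle+\beta\nu\max_ig_i\le\beta\nu\,\mathbb E\big[h(x^\star,J)-h(Y,J)\big]+\eta.$$

Let $\mathcal I_\theta(z)\le r$. By Lemma 4.2,

$$\langle\theta,g\rangle\le\beta\,\mathbb E\big\langle(1-\nu)\theta'+\nu e_J,\ h(x^\star)-h(Y)\big\rangle+\eta.$$

Each law $(1-\nu)\theta'+\nu e_j$ has relative entropy at most $r'-\log(1-\nu)=r$. So the inner product is at most $u^\star(z)$. By convexity of the losses,

$$\mathsf{Regret}(\hat x,\theta)\le\mathsf{Regret}(x^\star,\theta)+\langle\theta,g\rangle\le(1+\beta)u^\star(z)+\eta.\qquad\blacksquare$$

## Appendix

The first three lemmas are known results.

**Lemma A.1 (Exponential weights; Cesa-Bianchi and Lugosi 2006, Theorem 2.2).** *For a given horizon $T$, the exponential weights rule chooses $\pi^t\in\Delta_d$ from $\gamma^1,\dots,\gamma^{t-1}$ so that, for all gains $\gamma^t\in[-2B,2B]^d$,*

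$$\max_i\frac1T\sum_{t\le T}\gamma_i^t\le\frac1T\sum_{t\le T}\langle\pi^t,\gamma^t\rangle+4B\sqrt{\frac{\log d}{2T}}.$$

**Lemma A.2 (Duality; Van Parys et al. 2021).** *For $r>0$, $z\in\Delta_d$ and $f\in\mathbb R^d$,*

$$\max\{\langle\theta,f\rangle:\mathcal I_\theta(z)\le r\}=\min_{\lambda\ge\max_if_i}\big\{\lambda-e^{-r}\mathrm{GM}(\lambda-f)\big\}.$$

**Lemma A.3 (Satisfiability).**

*(a) (Feige 1998.) There are $\sigma_0>0$ and a polynomial-time map from CNF formulas to formulas with three distinct variables per clause and five occurrences of each variable, with the following property. Satisfiable formulas remain satisfiable. For an unsatisfiable input, every assignment violates at least a fraction $\sigma_0$ of the output clauses.*

*(b) (Valiant and Vazirani 1986.) If a randomized polynomial-time algorithm finds, with probability at least $2/3$, the solution of every CNF formula with exactly one solution, then NP = RP.*

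**Lemma A.4.** *For every $s\ge0$,*

$$\int_0^1\frac{t\,dt}{s+1.89-1.7t}\le\int_0^1\frac{t\,dt}{s+t}.$$

*Proof.* Let $U$ have density $2t$ on $(0,1)$, and let $W=1.89-1.7U$. For $Y\in\{U,W\}$ put

$$H_Y(s)=\frac1{\mathbb E(s+Y)^{-1}}-s.$$

The claim is $H_U\le H_W$. Both functions are nondecreasing, since by Cauchy–Schwarz, for $s>0$,

$$H_Y'(s)=\frac{\mathbb E(s+Y)^{-2}}{(\mathbb E(s+Y)^{-1})^2}-1\ge0.$$

Jensen's inequality gives $H_U\le\mathbb EU=2/3$. The closed forms

$$\mathbb E\frac1{s+U}=2\Big(1-s\log\frac{s+1}s\Big),\qquad\mathbb E\frac1{s+W}=\frac2{1.7}\Big(\frac{s+1.89}{1.7}\log\frac{s+1.89}{s+0.19}-1\Big)$$

yield the following bounds.

| Interval | $H_U$ at the right end is at most | $H_W$ at the left end is at least |
|---|---|---|
| $[0,\,0.05]$ | 0.540 | 0.546 |
| $[0.05,\,0.1]$ | 0.558 | 0.563 |
| $[0.1,\,0.18]$ | 0.576 | 0.577 |
| $[0.18,\,0.3]$ | 0.593 | 0.595 |
| $[0.3,\,0.5]$ | 0.610 | 0.615 |
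| $[0.5,\,1]$ | 0.630 | 0.638 |
| $[1,\,\infty)$ | $2/3$ | 0.671 |

By monotonicity, $H_U\le H_W$ on each interval. ∎
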